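**A direct proof that coerciveness is equivalent to the weak Palais-Smale condition for mappings bounded below**

Claude

*Autonomous unpublished manuscript*

Kristály and Varga proved that a locally Lipschitz set-valued mapping from a Banach space to $\mathbb R$, bounded below and with nonempty compact values, is coercive if and only if it satisfies a weak Palais-Smale condition. We give a short, self-contained proof which invokes no variational principle and rests on one inequality, used twice. The same argument gives their single-valued results, for functionals bounded below which are the sum of a locally Lipschitz function and a proper, convex, lower semicontinuous one.

**Key words:** coerciveness, Palais-Smale condition, set-valued mappings, proximal iteration

**AMS Subject Classification:** 58E30, 49J52, 49J53

## 1 Introduction

For functionals bounded below, conditions of Palais-Smale type are known to force coerciveness in many settings, see [4], [5], [13] and [15]. Kristály and Varga [11] obtained an equivalence for set-valued mappings, using the set-valued variational principle of Chen, Huang and Hou. The shortest arguments known to us in the single-valued case, those of Suzuki [15] and of Bolte, Le, Moulines and Pauwels [3, Lemma 7] (the latter in $\mathbb R^p$), consist of one application of Ekeland's principle [7]. They leave the main work to that principle.

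The aim of this note is to prove the equivalences of [11] from the definitions, by an argument shorter than a proof of Ekeland's principle followed by its application. We repeatedly minimize, up to summable errors, the function plus a small multiple of the distance to the preceding point. Summing the resulting inequality shows that the points converge, and passing to the limit in it shows that their limit is almost critical.

This iteration is the proximal point method of Martinet [12] and Rockafellar [14], with the distance in place of its square. In finite dimension, Hiriart-Urruty [10] obtained a form of Ekeland's principle from a single exact minimization of this kind. Attouch and Soubeyran [1] studied related descent processes with a cost for moving. Starting from a distant point of a sublevel set is the usual device in this subject, see [3] and [11]. The equivalences are therefore known, and so are the ingredients; our contribution is the simplified proof.

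Section 2 contains the basic lemma and the single-valued results, [11, Corollary 2.1 and Theorem 2.1]. Section 3 contains the main theorem, [11, Theorem 3.1]. Its proof uses only Lemma 2.1 from Section 2.

In what follows $(X,\|\cdot\|)$ is a real Banach space.

## 2 Single-valued case

We begin with the notions involved.

**Definition 2.1** *A function $f:X\to(-\infty,+\infty]$ is coercive if $f(u)\to+\infty$ as $\|u\|\to\infty$, that is, if the set $\{u\in X \mid f(u)\le c\}$ is bounded for each $c\in\mathbb R$.*

**Definition 2.2** ([6], [5]) *Let $f:X\to(-\infty,+\infty]$ be lower semicontinuous. At a point $u$ where $f$ is finite, the strong slope of $f$ is*
$$|\nabla f|(u)=\limsup_{w\to u,\ w\ne u}\frac{\max\{f(u)-f(w),0\}}{\|u-w\|}.$$
*Condition (PSB) holds for $f$ if each sequence $\{u_n\}$ with $\{f(u_n)\}$ bounded and $|\nabla f|(u_n)\to0$ has a bounded subsequence.*

As in [13] and [11], we consider functionals of the following form:

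(H) $I=\phi+\psi$, where $\phi:X\to\mathbb R$ is locally Lipschitz and $\psi:X\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous.

The Clarke derivative of $\phi$ is
$$\phi^0(u,h)=\limsup_{w\to u,\ t\to0^+}\frac{\phi(w+th)-\phi(w)}{t}.$$

**Definition 2.3** ([11]) *A functional $I$ of the form (H) satisfies (w-PS) if a sequence $\{u_n\}$ has a bounded subsequence whenever $\{I(u_n)\}$ is bounded and, for some $\varepsilon_n\to0^+$,*
$$\phi^0(u_n,u-u_n)+\psi(u)-\psi(u_n)\ge-\varepsilon_n\|u-u_n\|,\quad\forall\,u\in X.$$

Both theorems of this note follow from the next lemma.

**Lemma 2.1** *Let $f:X\to(-\infty,+\infty]$ be lower semicontinuous, bounded below and not coercive. Then there is a sequence $\{v_n\}\subset X$ such that $\|v_n\|\to\infty$, $\{f(v_n)\}$ is bounded and*
$$f(w)-f(v_n)\ge-\frac1n\|w-v_n\|,\quad\forall\,w\in X.\tag{2.1}$$

**Proof.** After adding a constant, we may assume $f\ge0$. Choose $c\in\mathbb R$ such that $\{f\le c\}$ is unbounded. Fix $n\ge 1$ and take $x_0$ with $f(x_0)\le c$ and $\|x_0\|\ge n^2$.

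For $k\ge1$, let $x_k$ minimize $f+\frac1n\|\cdot-x_{k-1}\|$ to within $2^{-k}$. This is possible because that function is nonnegative and is finite at $x_0$. Thus $f(x_k)$ is finite and
$$f(x_k)+\frac1n\|x_k-x_{k-1}\|\le f(w)+\frac1n\|w-x_{k-1}\|+2^{-k},\quad\forall\,w\in X.\tag{2.2}$$

First put $w=x_{k-1}$ in (2.2) and sum over $k=1,\dots,m$:
$$f(x_m)+\frac1n\sum_{k=1}^m\|x_k-x_{k-1}\|\le c+1.$$
Since $f\ge0$ and $X$ is complete, $\{x_k\}$ converges to a point $v_n$ with $\|v_n-x_0\|\le n(c+1)$. Hence $\|v_n\|\ge n^2-n(c+1)$, which tends to infinity with $n$. By lower semicontinuity, $0\le f(v_n)\le c+1$.

Next fix $w$ in (2.2) and let $k\to\infty$. Lower semicontinuity gives $f(v_n)\le f(w)+\frac1n\|w-v_n\|$, which is (2.1). $\square$

**Remark 2.1** The statement of Lemma 2.1 is a known consequence of Ekeland's principle; the saving lies in the proof. The usual proof of the principle (see [8], or [9, Section 3.2] for a recent account) introduces the relation
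$$y\preceq x\iff f(y)+\varepsilon\|y-x\|\le f(x).$$
One checks that it is an order with closed lower sections and selects each point inside the section of its predecessor. One then shows that the limit lies in all these sections and is minimal.

That construction yields a strict minimum of the perturbed function, and a value of $f$ no larger than the initial one. Coerciveness requires neither. Accordingly, the minimization in (2.2) is unconstrained, the values $f(x_k)$ are allowed to increase, and no order or nested family of sets appears.

**Theorem 2.1** *Let $I$ be of the form (H) and bounded below. The following are equivalent:*

(i) *$I$ is coercive;*

(ii) *$I$ satisfies (w-PS);*

(iii) *$I$ satisfies (PSB).*

**Proof.** If $I$ is coercive, every sequence on which $I$ is bounded is itself bounded, so (ii) and (iii) hold.

If $I$ is not coercive, apply Lemma 2.1 to $f=I$. The sequence $\{v_n\}$ has no bounded subsequence, and $\{I(v_n)\}$ is bounded. By (2.1), $|\nabla I|(v_n)\le1/n$, so (iii) fails.

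For (ii) we use the same convexity step as [11]. Take $w=v_n+t(u-v_n)$ in (2.1), with $u\in X$ and $0<t<1$. Since $\psi(w)-\psi(v_n)\le t(\psi(u)-\psi(v_n))$, division by $t$ gives
$$\frac{\phi(v_n+t(u-v_n))-\phi(v_n)}{t}+\psi(u)-\psi(v_n)\ge-\frac1n\|u-v_n\|.$$
As $t\to0^+$, the upper limit of the quotient is at most $\phi^0(v_n,u-v_n)$. So $\{v_n\}$ satisfies the inequality of Definition 2.3 with $\varepsilon_n=1/n$, and (ii) fails. $\square$

The approximation hypothesis in [11, Theorem 2.1], and the appeal made there to [5], are thus not needed.

## 3 Set-valued case

Let $F$ assign to each $x\in X$ a nonempty compact set $F(x)\subset\mathbb R$, and write $\mathbb R_+=[0,\infty)$. The definitions below are those used in [11].

**Definition 3.1** *$F$ is locally Lipschitz if each point of $X$ has a neighbourhood $U$ and a constant $l>0$ for which*
$$F(x_1)\subset F(x_2)+l\|x_1-x_2\|[-1,1],\quad\forall\,x_1,x_2\in U.\tag{3.1}$$
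*$F$ is coercive if the function $x\mapsto\min F(x)$ is coercive.*

**Definition 3.2** (see [2, Proposition 5.1.4]) *Let $F$ be locally Lipschitz, $y\in F(x)$ and $h\in X$. The contingent derivative $DF(x,y)(h)$ is the set of all real limits*
$$\lim_{j\to\infty}\frac{y_j-y}{t_j},\qquad\text{where } t_j\to0^+\text{ and } y_j\in F(x+t_jh).$$

**Definition 3.3** *$F$ satisfies (w-PS) if a sequence $\{u_n\}$ has a bounded subsequence whenever there are a bounded sequence of values $z_n\in F(u_n)$ and numbers $\varepsilon_n\to0$ with*
$$DF(u_n,z_n)(u-u_n)+\varepsilon_n\|u-u_n\|\subset\mathbb R_+,\quad\forall\,u\in X.\tag{3.2}$$

We can now prove the main result.

**Theorem 3.1** *Let $F$ be a locally Lipschitz set-valued mapping from the Banach space $X$ to $\mathbb R$, with nonempty compact values and $\inf F(X)>-\infty$. Then (w-PS) holds for $F$ if and only if $F$ is coercive.*

**Proof.** Put $f(x)=\min F(x)$. This function is bounded below. It is also continuous, because (3.1) gives $f(x_1)\ge f(x_2)-l\|x_1-x_2\|$ for all $x_1,x_2\in U$.

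Suppose that $F$ is coercive. If the values $z_n\in F(u_n)$ are bounded, then the numbers $f(u_n)\le z_n$ are bounded above, so $\{u_n\}$ is bounded. Hence (w-PS) holds.

Suppose that $F$ is not coercive. Let $\{v_n\}$ be given by Lemma 2.1, and put $z_n=f(v_n)\in F(v_n)$. For $h\in X$, $t>0$ and $y\in F(v_n+th)$, inequality (2.1) gives
$$\frac{y-z_n}{t}\ge\frac{f(v_n+th)-f(v_n)}{t}\ge-\frac1n\|h\|.\tag{3.3}$$
Therefore every element of $DF(v_n,z_n)(h)$ is at least $-\frac1n\|h\|$. With $h=u-v_n$, this is (3.2) for the sequence $\{v_n\}$ and $\varepsilon_n=1/n$. Since $\{z_n\}$ is bounded and $\|v_n\|\to\infty$, (w-PS) fails. $\square$

**Remark 3.1** The same proof works for any $F$ with nonempty values, closed graph and $\inf F(X)>-\infty$. Here one uses the general contingent derivative, in which $y_j\in F(x+t_jh_j)$ with $h_j\to h$.

Indeed, $f=\min F$ exists because the values are closed and bounded below. If $x_j\to x$ and $f(x_j)\le c$, a subsequence of $\{f(x_j)\}$ converges to some $y\le c$, and $y\in F(x)$ because the graph is closed. So $f(x)\le c$, and $f$ is lower semicontinuous, as Lemma 2.1 requires. Finally, apply (3.3) with $h_j$ in place of $h$ and pass to the limit.

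**Remark 3.2** Every proof of Theorem 3.1 also establishes the existence of almost critical points, which is the task performed by (2.2).

To see this, let $g$ be real-valued, locally Lipschitz and bounded below on a Banach space $Y$. Consider $F(x,r)=\{g(x)\}$ on $Y\times\mathbb R$, with the norm $\|x\|+|r|$. This mapping is not coercive, so by the theorem some sequence $u_n=(x_n,r_n)$ satisfies (3.2) with $\varepsilon_n\to0$. Taking $u-u_n=(h,0)$, we obtain
$$\liminf_{t\to0^+}\frac{g(x_n+th)-g(x_n)}{t}\ge-\varepsilon_n\|h\|,\quad\forall\,h\in Y,$$
since this lower limit is finite and belongs to $DF(u_n,g(x_n))(h,0)$.
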